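# Convergence of Risk-sensitive Inverse Reinforcement Learning via a Single Cluster Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Lacotte, Majumdar and Pavone infer the risk envelope of an expert by cutting the probability simplex once per demonstration. Their main theorem states that, when the demonstrated states are dense, the limiting envelope reproduces the expert's action at every state. We give a short, elementary proof under the same hypotheses, by showing that one cluster point of the demonstrated actions is optimal for both the true and the limiting envelope. The argument needs no Hausdorff convergence of envelopes, no uniform convergence of convex functions, and no stability result for minimizers. Like the original proof, it concerns the form of the algorithm in which each linear program is solved over the current envelope. An example shows that the conclusion fails if the full simplex is used instead.

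## 1 Introduction

Consider a robot that watches a person act under uncertainty and must predict what that person will do next. Knowing the person's costs is not enough, since a cautious agent and a bold one act differently when facing the same costs. Risk-sensitive Inverse Reinforcement Learning (IRL), as developed by Majumdar et al. (2017) and Singh et al. (2018), describes this difference by a set of probability distributions, the *risk envelope*. The expert minimizes the worst expected cost over this set, and the learner uses each demonstration to discard distributions that cannot belong to it.

The surviving set can remain larger than the true envelope, even with unlimited data. Nevertheless, Singh et al. (2018, Theorem 3) prove that the two sets prescribe the same actions. Their proof passes through three convergence results. The estimated envelopes converge in the Hausdorff metric, so the associated risk functions converge uniformly, and so their minimizers converge.

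The key observation of this paper is that one only has to follow a single vector per demonstration, namely the solution of the learner's linear program (LP). This vector bounds the risk of the demonstrated action under the *limiting* envelope, and its cluster points belong to that envelope. The risk functions and minimizers of the intermediate envelopes therefore never have to be considered.

*Statement of contributions:* First, we prove the convergence theorem (Theorem 2) by extracting one convergent subsequence and applying the definition of convexity. The complete proof is in Appendix A and uses no auxiliary convergence lemmas. To be self-contained, we also reprove that the algorithm is well defined (Theorem 1). Second, the algorithm is presented in two forms in (Singh et al., 2018), and we show that the theorem holds only for the form used in the original proof (Section 3.2).

*Related Work:* The pruning algorithm is due to Majumdar et al. (2017). The only earlier proof of its convergence known to us is in (Singh et al., 2018, Appendix A). Chen et al. (2019) quote that guarantee in their work on active learning, while Ratliff and Mazumdar (2020) study a different, parametric model. From Singh et al. we retain two observations: the risk is strictly convex in the action, and the demonstrated action forms a saddle point with the LP solution. We dispense with their three convergence lemmas and with the uniform convergence theorem they invoke (Rockafellar, 1970, Theorem 10.8).

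The two devices that take their place are classical. Taking cluster points of iterates in nested closed sets is standard for cutting-plane methods (Kelley, 1960; see also Topkis, 1970). Bounding a convex function by its values at vertices, and moving toward an interior point, are standard in the continuity theory of convex functions; see (Rockafellar, 1970, Section 10) and, for related limit results, (Salinetti and Wets, 1977). We carry out both steps directly.

## 2 Problem Formulation

### 2.1 Dynamics

We work in the single-step setting of Singh et al. (2018). At a state $x\in\mathbb R^n$, the expert selects an action $u$ from the box
$$\mathcal U=\{u\in\mathbb R^m \mid u^-\le u\le u^+\}.$$
A coordinate with equal bounds is a constant and is dropped, so $\mathcal U$ has nonempty interior. One of $L$ disturbances $w^{[1]},\dots,w^{[L]}$ then occurs, and the next state is $f(x,u,w^{[j]})$. A known cost function $C$ defines the *cost vector* $g(x,u)\in\mathbb R^L$ by
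$$g(x,u)(j)=C\big(f(x,u,w^{[j]}),u\big).$$
The algorithm is formulated in terms of $\nabla_u g$, so $g$ is understood to be differentiable, and hence continuous, in $u$. The hypotheses of the convergence theorem are the following.

**A.1** Each component of $g$ is strictly convex in $u$ and continuous in $x$.

**A.2** At each state under consideration, each component of $g(x,\cdot)$ has bounded level sets.

We assume A.1 throughout. Joint continuity in $(x,u)$ is not assumed.

### 2.2 Model of the Expert

Let $\Delta^L$ be the probability simplex in $\mathbb R^L$. For a nonempty compact set $\mathcal Q\subseteq\Delta^L$, define
$$R_{\mathcal Q}(x,u):=\max_{v\in\mathcal Q}\,v^Tg(x,u),\qquad u(\mathcal Q,x):=\operatorname*{argmin}_{u\in\mathcal U}R_{\mathcal Q}(x,u).$$
Thus $R_{\mathcal Q}$ is a coherent risk measure of the cost, written in dual form (Artzner et al., 1999).

The map $z\mapsto\max_{v\in\mathcal Q}v^Tz$ is 1-Lipschitz in the maximum norm, so $R_{\mathcal Q}$ is continuous in each variable separately. It is also strictly convex in $u$: at a point strictly between two actions, take a maximizing $v$ and use the strict convexity of $v^Tg(x,\cdot)$. Hence $u(\mathcal Q,x)$ exists and is unique.

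The expert's risk envelope is an unknown nonempty polytope $\mathcal P\subseteq\Delta^L$. An *optimal demonstration* is a pair $(x_d,u_d)$ with $u_d=u(\mathcal P,x_d)$.

*Goal:* We wish to show that the envelope learned from a dense sequence of optimal demonstrations induces the policy $u(\mathcal P,\cdot)$.

## 3 Risk-sensitive IRL: Convergence in a Single Decision Period

### 3.1 Pruning with a Known Cost Function

Given an optimal demonstration $(x_d,u_d)$, let $\mathcal K_d$ be the set of $v\in\Delta^L$ such that, for $j=1,\dots,m$,
$$v^T\nabla_{u(j)}g(x_d,u_d)\ \begin{cases}\le0&\text{if }u_d(j)=u^+(j),\\ \ge0&\text{if }u_d(j)=u^-(j),\\ =0&\text{otherwise.}\end{cases}$$
These are the Karush-Kuhn-Tucker (KKT) constraints of (Singh et al., 2018, Problem (9)), with the multipliers eliminated. They are the first-order conditions for minimizing the convex function $v^Tg(x_d,\cdot)$ over $\mathcal U$, so
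$$\mathcal K_d=\{v\in\Delta^L \mid v^Tg(x_d,u_d)\le v^Tg(x_d,u)\ \text{ for all }u\in\mathcal U\}.\tag{1}$$

The following known fact ensures that the algorithm can always take its next step.

**Theorem 1 (Validity of the Cuts; Majumdar et al., 2017; Singh et al., 2018).** *Let $\mathcal Q$ be a polytope with $\mathcal P\subseteq\mathcal Q\subseteq\Delta^L$. Then the LP*
$$\max_{v\in\mathcal Q\cap\mathcal K_d}\ v^Tg(x_d,u_d)\tag{2}$$
*has a solution $v_d$, and $\mathcal P$ is contained in*
$$\mathcal H_d:=\{v\in\mathbb R^L\mid v^Tg(x_d,u_d)\le v_d^Tg(x_d,u_d)\}.$$

*Proof.* By the minimax theorem, a continuous convex-concave function on a product of nonempty compact convex subsets of Euclidean spaces has a saddle point (Sion, 1958). Hence there is $(u',q)\in\mathcal U\times\mathcal P$ with
$$v^Tg(x_d,u')\le q^Tg(x_d,u')\le q^Tg(x_d,u)\qquad\text{for all }v\in\mathcal P,\ u\in\mathcal U.$$
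Then $u'$ minimizes $R_{\mathcal P}(x_d,\cdot)$, so $u'=u_d$. By the second inequality and (1), $q$ lies in the compact feasible set of (2), so a solution $v_d$ exists. The first inequality, together with $q^Tg(x_d,u_d)\le v_d^Tg(x_d,u_d)$, gives $\mathcal P\subseteq\mathcal H_d$. ∎

**Algorithm 1 (Sequential Halfspace Pruning).**

1. Set $\mathcal P_0=\Delta^L$.
2. For $d=1,2,\dots$, solve (2) with $\mathcal Q=\mathcal P_{d-1}$ to obtain $v_d$, and set $\mathcal P_d=\mathcal P_{d-1}\cap\mathcal H_d$.

**Remark 1.** Singh et al. first write the LP with $\mathcal Q=\Delta^L$, and introduce the choice $\mathcal Q=\mathcal P_{d-1}$ in their Remark 2. Their convergence proof explicitly uses $\mathcal Q=\mathcal P_{d-1}$, so Algorithm 1 is the procedure they analyze. Section 3.2 shows that the theorem is false for the other choice.

By Theorem 1 and induction, the sets $\mathcal P_d$ form a decreasing sequence of polytopes containing $\mathcal P$. The *limiting envelope* $\mathcal P_\infty:=\bigcap_{d\ge1}\mathcal P_d$ is therefore nonempty and compact. We can now state the main result, which is proved in Appendix A.

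**Theorem 2 (Convergence of Algorithm 1; Singh et al., 2018, Theorem 3).** *Let $\mathcal S\subseteq\mathbb R^n$ be convex and compact, and let $\{(x_d,u_d)\}_{d\ge1}$ be optimal demonstrations whose states form a dense sequence in $\mathcal S$. Under A.1 and A.2,*
$$u(\mathcal P_\infty,x)=u(\mathcal P,x)\qquad\text{for every }x\in\mathcal S.$$

**Remark 2.** The proof uses neither A.2 nor the compactness of $\mathcal S$. It gives the conclusion at every subsequential limit of the demonstrated states, and it evaluates $g$ only at actions in $\mathcal U$.

### 3.2 Example: Failure of Pruning over the Full Simplex

Suppose that (2) is always solved with $\mathcal Q=\Delta^L$. Take $n=m=1$, $L=3$, $\mathcal S=\mathcal U=[-1,1]$ and $\mathcal P=\{(\frac13,\frac13,\frac13)\}$. For $x\in\mathcal S$, let
$$g(x,u)=(1+u^2)(1,1,1)+|x|\cdot\begin{cases}(u,\ u,\ 1-2u)&\text{if }x\ge0,\\ (1+u,\ -u,\ 1)&\text{if }x<0,\end{cases}$$
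and for $x\notin\mathcal S$ use the nearest point of $\mathcal S$. This cost vector is nonnegative and satisfies A.1 and A.2. It arises from the dynamics $f(x,u,w^{[j]})=g(x,u)(j)$ and the cost $C(x',u)=|x'|$.

The expert's risk is $u^2$ plus a term independent of $u$, so the expert always chooses $u=0$. There are three kinds of demonstration.

- If $x_d>0$, then $\mathcal K_d=\{v\in\Delta^3\mid v(3)=\frac13\}$ and the LP objective is $1+x_dv(3)$. On the simplex, the cut is $v(3)\le\frac13$.
- If $x_d<0$, then $\mathcal K_d=\{v\in\Delta^3\mid v(1)=v(2)\}$ and the objective is $1+|x_d|(v(1)+v(3))$. The feasible point $(0,0,1)$ maximizes it over the whole simplex, so nothing is removed.
- If $x_d=0$, the objective is constant and nothing is removed.

Every dense sequence of states therefore yields $\mathcal P_\infty=\{v\in\Delta^3\mid v(3)\le\frac13\}$. Since $g(-1,0)=(2,1,2)$ and $g(-1,-\frac13)=\frac19(16,13,19)$, we obtain
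$$R_{\mathcal P_\infty}(-1,-\tfrac13)=\tfrac23\cdot\tfrac{16}9+\tfrac13\cdot\tfrac{19}9=\tfrac{17}9<2=R_{\mathcal P_\infty}(-1,0).$$
Hence $u(\mathcal P_\infty,-1)\ne0=u(\mathcal P,-1)$.

## 4 Discussion and Conclusions

The convergence of halfspace pruning rests on three properties of the LP solution $v_d$: it makes the demonstrated action optimal in expectation, it defines the new cut, and it satisfies all earlier cuts. The last property places its cluster points in the limiting envelope. This is the property lost in Section 3.2, where the LP keeps returning the vector $(0,0,1)$ after that vector has been discarded.

The argument gives no rate of convergence. It also relies on convexity in the action, so it does not address the question about non-convex costs raised in (Singh et al., 2018, Remark 3).

## References

Artzner P, Delbaen F, Eber JM and Heath D (1999) Coherent measures of risk. *Mathematical Finance* 9(3): 203–228.

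Chen R, Wang W, Zhao Z and Zhao D (2019) Active learning for risk-sensitive inverse reinforcement learning. arXiv:1909.07843.

Kelley JE (1960) The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics* 8(4): 703–712.

Majumdar A, Singh S, Mandlekar A and Pavone M (2017) Risk-sensitive inverse reinforcement learning via coherent risk models. In: *Robotics: Science and Systems XIII*.

Ratliff LJ and Mazumdar E (2020) Inverse risk-sensitive reinforcement learning. *IEEE Transactions on Automatic Control*. DOI: 10.1109/TAC.2019.2926674.

Rockafellar RT (1970) *Convex Analysis*. Princeton University Press.

Salinetti G and Wets RJB (1977) On the relations between two types of convergence for convex functions. *Journal of Mathematical Analysis and Applications* 60: 211–226.

Singh S, Lacotte J, Majumdar A and Pavone M (2018) Risk-sensitive inverse reinforcement learning via semi- and non-parametric methods. *The International Journal of Robotics Research*. DOI: 10.1177/0278364918772017. Numbering follows arXiv:1711.10055.

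Sion M (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8(1): 171–176.

Topkis DM (1970) Cutting-plane methods without nested constraint sets. *Operations Research* 18(3): 404–413.

## Appendix A: Theoretical Guarantees

### A.1 Proof of Theorem 2

Fix $x\in\mathcal S$. The convex set $\mathcal S$ is either a single point or has no isolated points, so every neighborhood of $x$ contains $x_d$ for infinitely many $d$. Since $\mathcal U\times\Delta^L$ is compact, we may restrict $d$ to a subsequence along which
$$(x_d,u_d,v_d)\to(x,\bar u,\bar v).$$
Each $\mathcal P_D$ is closed and contains $v_d$ for all $d>D$, so $\bar v\in\mathcal P_\infty$. We show that $\bar u$ is optimal at $x$ for both $\mathcal P$ and $\mathcal P_\infty$.

Fix $u\in\mathcal U$. The optimality of the demonstrations gives
$$R_{\mathcal P}(x_d,u_d)\le R_{\mathcal P}(x_d,u)\ \longrightarrow\ R_{\mathcal P}(x,u).$$
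The inclusion $\mathcal P_\infty\subseteq\mathcal H_d$, and then (1) applied to $v_d\in\mathcal K_d$, give
$$R_{\mathcal P_\infty}(x_d,u_d)\le v_d^Tg(x_d,u_d)\le v_d^Tg(x_d,u)\ \longrightarrow\ \bar v^Tg(x,u)\le R_{\mathcal P_\infty}(x,u).$$
Both limits use only continuity in the state. Thus, writing $R$ for either $R_{\mathcal P}$ or $R_{\mathcal P_\infty}$,
$$\limsup_d R(x_d,u_d)\le R(x,u).\tag{3}$$

It remains to replace the left side of (3) by $R(x,\bar u)$. At each of the finitely many corners of $\mathcal U$, the values of $R(x_d,\cdot)$ converge, so they have a common upper bound $M$. By convexity, $R(x_d,\cdot)\le M$ on all of $\mathcal U$. Let $c$ be the center of $\mathcal U$, fix $t\in(0,1)$, and write
$$(1-t)\bar u+tc=(1-t)u_d+tz_d,\qquad z_d:=c+\tfrac{1-t}{t}(\bar u-u_d).$$
Since $z_d\to c$, we have $z_d\in\mathcal U$ for large $d$, and convexity yields
$$R\big(x_d,(1-t)\bar u+tc\big)\le(1-t)R(x_d,u_d)+tM.$$
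The action on the left does not depend on $d$. Letting $d\to\infty$ and using (3), we obtain
$$R\big(x,(1-t)\bar u+tc\big)\le(1-t)R(x,u)+tM.$$
Letting $t\to0$, continuity in the action gives $R(x,\bar u)\le R(x,u)$.

As $u\in\mathcal U$ was arbitrary, $\bar u$ minimizes both $R_{\mathcal P}(x,\cdot)$ and $R_{\mathcal P_\infty}(x,\cdot)$. These minimizers are unique, so $u(\mathcal P_\infty,x)=\bar u=u(\mathcal P,x)$. ∎
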